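# A Least Squares Proof of the Limit Theorem for Partial Envelope Estimators

Claude

*Autonomous unpublished manuscript*

## SUMMARY

We give a short, self-contained derivation of the limiting distributions of the coefficient estimators in the partial envelope model of Su & Cook (2011). The assumptions are theirs: normal errors, fixed predictors with a nonsingular limiting covariance matrix, and a correctly specified envelope dimension. To first order, the estimated envelope is a least squares fit in a linear model with exactly standard normal errors. One linear inequality gives both the full rank of that model and root-$n$ consistency. No derivatives, information matrices or theory of over-parameterized models are needed.

The proof confirms the formulae for the coefficients of interest. The formulae for the other coefficients, as stated in the manuscript version of that article, lack a term unless the two sets of predictors are asymptotically uncorrelated or the envelope is the whole space. We give a counterexample and prove the corrected formulae.

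*Some key words:* Asymptotic variance, Envelope model, Least squares, Reducing subspaces.

## 1. INTRODUCTION

Envelopes, due to Cook et al. (2010), improve estimation by linking the mean and the covariance matrix of a multivariate regression. Su & Cook (2011) applied the idea to the block $\beta_1$ in the model

$$Y=\mu+\beta_1X_1+\beta_2X_2+\varepsilon,\qquad \varepsilon\sim N(0,\Sigma),\tag{1}$$

where $Y\in\mathbb R^r$ and the predictors $X_j\in\mathbb R^{p_j}$ are fixed and centred. Their main result, Proposition 1, gives the limiting distributions of the maximum likelihood estimators of $\beta_1$ and $\beta_2$ when the dimension of the envelope is known.

Their proof, like that of Cook et al. (2010), rests on Shapiro's (1986) theory of over-parameterized models. One differentiates the coefficients and $\Sigma$ with respect to five blocks of parameters, combines the resulting matrix $H$ with the Fisher information $J$, and simplifies $H(H^TJH)^\dagger H^T$. This remains the usual route in recent work (Chang et al., 2026; Osumi et al., 2026). Root-$n$ consistency of the estimated subspace is treated separately by Cook & Zhang (2014, Proposition 3).

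In this article we instead write the likelihood criterion exactly as $\log|I+WW^T|$, where $W$ is a matrix of residuals. Small residuals force a subspace to be near the envelope. Near the envelope the residuals are linear to first order, and Pythagoras' theorem locates the minimizer. The argument uses only elementary matrix algebra and basic facts about the normal linear model. It relies on no earlier result about envelopes, and needs neither a preliminary consistency proof nor the central limit theorem.

Approximating a constrained estimator by a projection of a normal vector is a classical idea (Chernoff, 1954), and it also underlies Shapiro's theory. Local expansions of criteria defined on subspaces were used by Chen et al. (2010) and Su et al. (2016). What we add is the residual form of the criterion together with the inequality of §2, which let this idea be carried out in a few lines.

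Section 3 states the result and the steps leading to it. Section 4 shows why the formulae for $\beta_2$ need a correction. All proofs are in the appendices.

## 2. ENVELOPES

Let $\Sigma>0$. Since $\Sigma$ is symmetric, a subspace $\mathcal S$ reduces $\Sigma$ exactly when $\Sigma\mathcal S\subseteq\mathcal S$. The envelope $\mathcal E$ of $\operatorname{span}(\beta_1)$ is the intersection of all such subspaces that contain $\operatorname{span}(\beta_1)$. Let $u=\dim\mathcal E$, let $(\Gamma,\Gamma_0)$ be an orthogonal matrix with $\operatorname{span}(\Gamma)=\mathcal E$, and put $P=\Gamma\Gamma^T$ and $Q=I_r-P$. Throughout, $\|\cdot\|$ is the Frobenius norm.

Minimality of $\mathcal E$ will be used only through the following lemma.

**LEMMA 1.** *There is a constant $c$, depending only on $\beta_1$ and $\Sigma$, such that every $r\times r$ matrix $K$ satisfies*

$$\|K\Gamma\|\le c\,(\|K\beta_1\|+\|K\Sigma-\Sigma K\|).$$

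When $K$ projects onto $\mathcal S^\perp$, this says that a subspace which nearly contains $\operatorname{span}(\beta_1)$ and nearly reduces $\Sigma$ must nearly contain $\mathcal E$. The lemma is a quantitative counterpart of the Krylov description of envelopes in Cook et al. (2007). It resembles the residual bounds of Davis & Kahan (1970), with minimality in place of an eigenvalue gap.

## 3. PARTIAL ENVELOPES

### 3·1. *Definition*

In the coordinates of §2, the partial envelope model is (1) with

$$\beta_1=\Gamma\eta,\qquad \Sigma=\Gamma\Omega\Gamma^T+\Gamma_0\Omega_0\Gamma_0^T,\tag{2}$$

where $\eta\in\mathbb R^{u\times p_1}$, $\Omega>0$ and $\Omega_0>0$. We assume that the $n$ observations are independent, that the parameters are fixed, that $u$ is known, and that the sample covariance matrix $\Delta_n$ of the predictors converges to $\Delta>0$.

Partition $\Delta=(\Delta_{jk})$ in accordance with $(X_1,X_2)$ and write

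$$\Lambda=\Delta_{12}\Delta_{22}^{-1},\qquad D=\Delta_{1|2}=\Delta_{11}-\Lambda\Delta_{21},\qquad \Delta_{2|1}=\Delta_{22}-\Delta_{21}\Delta_{11}^{-1}\Delta_{12}.$$

Define $\Lambda_n$ and $D_n$ in the same way from $\Delta_n$. We allow $p_2=0$, $u=0$ and $u=r$, with the usual conventions for empty matrices.

### 3·2. *Maximum likelihood estimators*

As in Su & Cook (2011), the likelihood is maximized over all parameters of the form (2) with the given $u$. Any measurable choice of global maximizer may be used. Let $B$ be the least squares estimator of $\beta_1$ in (1), and let $S$ be the residual covariance matrix, with divisor $n$. Let $B_2$ be the least squares coefficient of $Y$ on $X_2$ alone. We take $n$ large enough that $\Delta_n>0$ and, almost surely, $S>0$.

For a $u$-dimensional subspace $\mathcal S$, choose any bases $G$ of $\mathcal S$ and $H$ of $\mathcal S^\perp$, and set

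$$R=H^T\bigl(BD_n^{1/2},\ SG(G^TSG)^{-1/2}\bigr),\qquad C=H^TSH-H^TSG(G^TSG)^{-1}G^TSH.$$

The two blocks of $R$ measure the failure of $\mathcal S$ to contain $\operatorname{span}(B)$ and its failure to reduce $S$. Define

$$f_n(\mathcal S)=\ell(C^{-1/2}R),\qquad \ell(W)=\log|I+WW^T|.$$

Appendix 1 shows that $f_n$ does not depend on the bases, that the estimated envelope $\hat{\mathcal E}$ minimizes $f_n$, and that

$$\hat\beta_1=\hat PB,\qquad \hat\beta_2=B_2-\hat\beta_1\Lambda_n,\tag{3}$$

where $\hat P$ projects onto $\hat{\mathcal E}$. The quantity $\exp(-f_n)$ is the statistic of Wilks (1932) for the regression of $H^TY$ on $(X_1,G^TY)$, adjusted for $X_2$.

### 3·3. *Asymptotic distributions*

For a $p_1\times p_1$ matrix $T$, let

$$M(T)=\eta T\eta^T\otimes\Omega_0^{-1}+\Omega\otimes\Omega_0^{-1}+\Omega^{-1}\otimes\Omega_0-2I_{u(r-u)},$$

and put

$$\Phi=\Delta_{2|1}\otimes\Gamma\Omega^{-1}\Gamma^T+\Delta_{22}\otimes\Gamma_0\Omega_0^{-1}\Gamma_0^T.$$

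We write $\operatorname{avar}(\hat\theta)=V$ when $n^{1/2}\operatorname{vec}(\hat\theta-\theta)$ converges in distribution to $N(0,V)$. In $\hat\beta_1(\Gamma)$, $\hat\beta_1(\eta)$ and $\hat\beta_1(\beta_2)$, the argument is held at its true value while the likelihood is maximized.

**PROPOSITION 1.** *Under model (1)–(2) and the assumptions of §3·1, $n^{1/2}\operatorname{vec}(\hat\beta_j-\beta_j)$ converges in distribution to $N(0,V_j)$ for $j=1,2$, where*

$$V_1=\Delta_{1|2}^{-1}\otimes\Gamma\Omega\Gamma^T+(\eta^T\otimes\Gamma_0)M^{-1}(\Delta_{1|2})(\eta\otimes\Gamma_0^T),\tag{4}$$

$$V_2=\Delta_{22}^{-1}\otimes\Sigma+(\Lambda^T\otimes I_r)V_1(\Lambda\otimes I_r).\tag{5}$$

*Moreover,*

$$V_1=\operatorname{avar}\{\hat\beta_1(\Gamma)\}+\operatorname{avar}\{Q\hat\beta_1(\eta)\},\tag{6}$$

$$V_2=\bigl\{\Phi-(\Delta_{21}\eta^T\otimes\Gamma_0\Omega_0^{-1})M^{-1}(\Delta_{11})(\eta\Delta_{12}\otimes\Omega_0^{-1}\Gamma_0^T)\bigr\}^{-1},\tag{7}$$

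$$V_2=\bigl[\Phi-(\Delta_{21}\otimes\Gamma_0\Omega_0^{-1}\Gamma_0^T)\operatorname{avar}\{\hat\beta_1(\beta_2)\}(\Delta_{12}\otimes\Gamma_0\Omega_0^{-1}\Gamma_0^T)\bigr]^{-1}.\tag{8}$$

*All the inverses and asymptotic variances in these formulae exist.*

Formulae (4) and (6) are those of Su & Cook. Their manuscript states (7) and (8) with $\Delta_{2|1}\otimes\Sigma^{-1}$ in place of $\Phi$; we have not compared it with the final journal text. Since

$$\Phi-\Delta_{2|1}\otimes\Sigma^{-1}=\Delta_{21}\Delta_{11}^{-1}\Delta_{12}\otimes\Gamma_0\Omega_0^{-1}\Gamma_0^T,$$

that version holds if and only if $\Delta_{12}=0$ or $u=r$. Proposition 1 therefore contains their statement wherever it is true and corrects it elsewhere. The matrix $\eta$ need not have full rank, and $\Omega$ and $\Omega_0$ may share eigenvalues.

### 3·4. *Reduction to least squares*

For $A\in\mathbb R^{(r-u)\times u}$, the matrices

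$$G_A=\Gamma+n^{-1/2}\Gamma_0A,\qquad H_A=\Gamma_0-n^{-1/2}\Gamma A^T$$

are bases of a subspace $\mathcal S_A$ and of its orthogonal complement. Up to rotation and scale, these are the coordinates that Cook et al. (2016) used for computation; see also Kim et al. (2026). In these bases the scaled residual $n^{1/2}C^{-1/2}R$ will turn out to be $Z-L(A)+o_p(1)$, where

$$Z=n^{1/2}\Omega_0^{-1/2}\Gamma_0^T\bigl(BD_n^{1/2},\ S\Gamma(\Gamma^TS\Gamma)^{-1/2}\bigr),$$

$$L(A)=\Omega_0^{-1/2}\bigl(A\eta D^{1/2},\ (A\Omega-\Omega_0A)\Omega^{-1/2}\bigr).$$

Regard $Z$ as the response and the linear map $L$ as the design of a regression, with least squares estimator

$$A^*=\arg\min_A\|Z-L(A)\|^2.$$

The next two lemmas hold under the assumptions of §3·1. The first gives the exact distribution of $A^*$.

**LEMMA 2.** *The map $L$ is injective, and $\|L(A)\|^2=\operatorname{vec}(A)^TM(D)\operatorname{vec}(A)$. The matrix $Z$ has independent standard normal entries and is independent of $PB$. Hence $\operatorname{vec}(A^*)\sim N\{0,M^{-1}(D)\}$, independently of $PB$.*

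The second connects $A^*$ with the likelihood.

**LEMMA 3.** *We have $f_n(\mathcal E)=O_p(n^{-1})$. Let $\mathcal S_n$ be random $u$-dimensional subspaces.*

*(i) If $f_n(\mathcal S_n)=O_p(n^{-1})$, then $\mathcal S_n=\mathcal S_{A_n}$ with probability tending to one, where $A_n=O_p(1)$.*

*(ii) If $f_n(\mathcal S_n)\le\min f_n+o_p(n^{-1})$, then the same holds with $A_n=A^*+o_p(1)$.*

Substitution in (3) will give

$$n^{1/2}(\hat\beta_1-\beta_1)=n^{1/2}(PB-\beta_1)+\Gamma_0A^*\eta+o_p(1).\tag{9}$$

The two leading terms are independent and exactly normal, and they produce the two terms of (4).

## 4. EXAMPLE

Take $r=2$, $p_1=p_2=1$, $\Sigma=I_2$ and $\beta_1=(1,0)^T$. Then $u=1$, and we may take $\Gamma=(1,0)^T$, $\Gamma_0=(0,1)^T$ and $\eta=\Omega=\Omega_0=1$, so that $M(T)=T$. Let $\Delta_{11}=\Delta_{22}=1$ and $\Delta_{12}=\rho$, with $\rho^2=3/4$.

Formula (4) gives $V_1=4I_2$, and both (5) and (7) give $V_2=4I_2$. With $\Delta_{2|1}\otimes\Sigma^{-1}$ in place of $\Phi$, formula (7) would give

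$$\{\operatorname{diag}(1-\rho^2,\ 1-2\rho^2)\}^{-1}=\operatorname{diag}(4,-2),$$

which is not a covariance matrix. The correction is therefore necessary.

## APPENDIX 1: MAXIMUM LIKELIHOOD ESTIMATORS

Let $F_1$, $F_2$ and $E$ be the matrices whose $n$ rows are the values of $X_1^T$, $X_2^T$ and $\varepsilon^T$. Following Su & Cook (2011), orthogonalize the predictors by setting $F=F_1-F_2\Lambda_n^T$, so that $F^TF=nD_n$. The response matrix is then

$$1_n\mu^T+F\beta_1^T+F_2(\beta_2+\beta_1\Lambda_n)^T+E,$$

where $1_n$, $F$ and $F_2$ are mutually orthogonal. Let $N$ project onto the orthogonal complement of their joint span. Then

$$B=\beta_1+n^{-1}E^TFD_n^{-1},\qquad B_2=\beta_2+\beta_1\Lambda_n+E^TF_2(F_2^TF_2)^{-1},\qquad S=n^{-1}E^TNE.\tag{A1}$$

Thus $n^{1/2}\operatorname{vec}(B-\beta_1)\sim N(0,D_n^{-1}\otimes\Sigma)$, and $nS$ is a sum of $n-p_1-p_2-1$ independent copies of $\varepsilon\varepsilon^T$. By Chebyshev's inequality,

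$$B-\beta_1=O_p(n^{-1/2}),\qquad S-\Sigma=O_p(n^{-1/2}).\tag{A2}$$

At a trial value $b$ of $\beta_1$, and for any covariance matrix, the likelihood is maximized by $\mu=\bar Y$ and $\beta_2=B_2-b\Lambda_n$. The residual covariance matrix is then $S+(B-b)D_n(B-b)^T$. Let $(G,H)$ and $h$ be trial values of $(\Gamma,\Gamma_0)$ and $\eta$, so that $b=Gh$. After maximization over the two covariance blocks, $-2/n$ times the log likelihood is, up to a constant,

$$\log\bigl|G^TSG+(G^TB-h)D_n(G^TB-h)^T\bigr|+\log\bigl|H^T(S+BD_nB^T)H\bigr|.\tag{A3}$$

For arbitrary bases, $C+RR^T=H^T(S+BD_nB^T)H$, and therefore

$$f_n(\mathcal S)=\log\bigl|H^T(S+BD_nB^T)H\bigr|-\log|C|.$$

Changing the basis $G$ leaves $C$ unchanged, and changing $H$ multiplies both determinants by the same factor. So $f_n$ depends only on $\mathcal S$. When $(G,H)$ is orthogonal, Schur's determinant formula gives $|S|=|G^TSG|\,|C|$. Hence (A3), less $\log|S|$, equals

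$$f_n\{\operatorname{span}(G)\}+\ell\{W(G,h)\},\qquad W(G,h)=(G^TSG)^{-1/2}(G^TB-h)D_n^{1/2}.\tag{A4}$$

The second term is nonnegative and vanishes only at $h=G^TB$. This proves (3) and shows that $\hat\beta_1(\Gamma)=PB$. It also shows that $\hat\beta_1(\eta)=\tilde G\eta$, where $\tilde G$ minimizes (A4) with $h=\eta$. The minima exist because the set of matrices with $G^TG=I_u$ is compact.

## APPENDIX 2: PROOFS

*Proof of Lemma* 1. Suppose that $K\beta_1=0$ and $K\Sigma=\Sigma K$. The kernel of $K$ then contains $\operatorname{span}(\beta_1)$ and is invariant under $\Sigma$. It therefore contains $\mathcal E$, so $K\Gamma=0$. It follows that, for general $K$, the matrix $K\Gamma$ is a well-defined linear function of the pair $(K\beta_1,\,K\Sigma-\Sigma K)$. A linear function on a finite-dimensional space is bounded. □

*Proof of Lemma* 2. After vectorization, the two blocks of $L$ have matrices

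$$D^{1/2}\eta^T\otimes\Omega_0^{-1/2},\qquad \Omega^{1/2}\otimes\Omega_0^{-1/2}-\Omega^{-1/2}\otimes\Omega_0^{1/2},$$

whose Gram matrices sum to $M(D)$. If $L(A)=0$, then $A\eta=0$ and $A\Omega=\Omega_0A$, and Lemma 1 with $K=\Gamma_0A\Gamma^T$ gives $A=0$. In particular, $M(D)>0$.

By (A1),

$$Z=(E\Gamma_0\Omega_0^{-1/2})^T\Psi,\qquad \Psi=n^{-1/2}\bigl(FD_n^{-1/2},\ NE\Gamma(\Gamma^TS\Gamma)^{-1/2}\bigr).$$

The matrix $\Psi$ is a function of $E\Gamma$, and its columns are orthonormal because $NF=0$. The matrix $E\Gamma_0\Omega_0^{-1/2}$ has independent standard normal entries, and it is independent of $E\Gamma$ because $\Gamma_0^T\Sigma\Gamma=0$. We now condition on $E\Gamma$, as in the classical treatment of partitioned Wishart matrices. Conditionally, $Z$ has independent standard normal entries. It therefore has that distribution unconditionally and is independent of $E\Gamma$, of which $PB$ is a function. The distribution of $A^*$ is that of a least squares estimator with Gram matrix $M(D)$ and standard normal errors. □

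*Proof of Lemma* 3. Writing $\ell(W)$ in terms of the eigenvalues of $WW^T$ shows that $\log(1+\|W\|^2)\le\ell(W)\le\|W\|^2$. Consequently $\ell(W_n)=O_p(n^{-1})$ if and only if $W_n=O_p(n^{-1/2})$, and in that case

$$n\,\ell(W_n)=\|n^{1/2}W_n\|^2+o_p(1).\tag{A5}$$

Let $A$ be any random sequence that is $O_p(1)$, and use the bases $G_A$ and $H_A$. Multiplying out and applying (A2),

$$\begin{aligned}
n^{1/2}H_A^TB&=n^{1/2}\Gamma_0^TB-A\eta+o_p(1),\\
n^{1/2}H_A^TSG_A&=n^{1/2}\Gamma_0^TS\Gamma-(A\Omega-\Omega_0A)+o_p(1).
\end{aligned}$$

Both are $O_p(1)$, while $G_A^TSG_A\to\Omega$ and $C\to\Omega_0$ in probability. Hence $n^{1/2}C^{-1/2}R=Z-L(A)+o_p(1)$, and (A5) gives

$$nf_n(\mathcal S_A)=\|Z-L(A)\|^2+o_p(1).\tag{A6}$$

Taking $A=0$ shows that $f_n(\mathcal E)=O_p(n^{-1})$.

For (i), use orthonormal bases $G$ and $H$ of $\mathcal S_n$ and $\mathcal S_n^\perp$. The hypothesis gives $C^{-1/2}R=O_p(n^{-1/2})$. Since $0<C\le H^TSH$, the matrices $C$, $G^TSG$ and $D_n^{-1}$ are all $O_p(1)$. Therefore $H^TB$ and $H^TSG$ are $O_p(n^{-1/2})$, and by (A2) so are $H^T\beta_1$ and $H^T\Sigma G$. Apply Lemma 1 to $K=HH^T$, for which

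$$K\Sigma-\Sigma K=H(H^T\Sigma G)G^T-G(G^T\Sigma H)H^T.$$

It yields $K\Gamma=O_p(n^{-1/2})$. Thus $T=\Gamma-K\Gamma$ has its columns in $\mathcal S_n$ and equals $\Gamma+O_p(n^{-1/2})$. With probability tending to one, $\Gamma^TT$ is invertible. Then $T(\Gamma^TT)^{-1}=G_{A_n}$ is a basis of $\mathcal S_n$, where $A_n=n^{1/2}\Gamma_0^TT(\Gamma^TT)^{-1}=O_p(1)$.

For (ii), part (i) applies because $\min f_n\le f_n(\mathcal E)$. By Pythagoras' theorem, and (A6) at $A_n$ and at $A^*$,

$$\begin{aligned}
\|L(A_n-A^*)\|^2&=\|Z-L(A_n)\|^2-\|Z-L(A^*)\|^2\\
&=n\{f_n(\mathcal S_n)-f_n(\mathcal S_{A^*})\}+o_p(1)\le o_p(1).
\end{aligned}$$

Since $L$ is fixed and injective, $A_n-A^*=o_p(1)$. □

*Proof of Proposition* 1. We first obtain the two limiting distributions. For $A=O_p(1)$, let $\bar G_A=G_A(G_A^TG_A)^{-1/2}$, an orthonormal basis of $\mathcal S_A$. Since $G_A^TG_A=I_u+A^TA/n$ and $\Gamma_0^TB=O_p(n^{-1/2})$,

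$$\bar G_A=G_A+O_p(n^{-1}),\qquad \bar G_A^TB=\Gamma^TB+O_p(n^{-1}).\tag{A7}$$

By Lemma 3, with probability tending to one $\hat{\mathcal E}=\mathcal S_{\hat A}$, where $\hat A=A^*+o_p(1)$. Then

$$\hat\beta_1=\bar G_{\hat A}\bar G_{\hat A}^TB=(\Gamma+n^{-1/2}\Gamma_0\hat A)\Gamma^TB+O_p(n^{-1}),$$

which gives (9) because $\Gamma^TB\to\eta$ in probability. By (A1) and Lemma 2, the two leading terms of (9) are independent and normal with mean zero. After vectorization their covariance matrices are $D_n^{-1}\otimes\Gamma\Omega\Gamma^T$ and $(\eta^T\otimes\Gamma_0)M^{-1}(D)(\eta\otimes\Gamma_0^T)$. This proves the limit for $\hat\beta_1$, with covariance matrix (4).

Next, (3) and (A1) give

$$n^{1/2}(\hat\beta_2-\beta_2)=n^{1/2}E^TF_2(F_2^TF_2)^{-1}-n^{1/2}(\hat\beta_1-\beta_1)\Lambda_n.$$

The first term is normal with mean zero and limiting covariance matrix $\Delta_{22}^{-1}\otimes\Sigma$. Since $F^TF_2=0$ and $NF_2=0$, it is independent of $(B,S)$, and hence of the leading terms of (9). This proves the limit for $\hat\beta_2$, with covariance matrix (5).

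It remains to verify the alternative expressions (6)–(8). In the orthonormal basis $(I_{p_2}\otimes\Gamma,\ I_{p_2}\otimes\Gamma_0)$, the matrix (5) is block diagonal, with blocks

$$(\Delta_{22}^{-1}+\Lambda^TD^{-1}\Lambda)\otimes\Omega,\qquad \Delta_{22}^{-1}\otimes\Omega_0+(\Lambda^T\eta^T\otimes I_{r-u})M^{-1}(D)(\eta\Lambda\otimes I_{r-u}).$$

Invert each block by Woodbury's identity,

$$(J^{-1}+K^TT^{-1}K)^{-1}=J-JK^T(T+KJK^T)^{-1}KJ\qquad(J>0,\ T>0).$$

Since $D+\Lambda\Delta_{22}\Lambda^T=\Delta_{11}$, and hence $M(D)+\eta\Lambda\Delta_{22}\Lambda^T\eta^T\otimes\Omega_0^{-1}=M(\Delta_{11})$, the inverses are

$$\Delta_{2|1}\otimes\Omega^{-1},\qquad \Delta_{22}\otimes\Omega_0^{-1}-(\Delta_{21}\eta^T\otimes\Omega_0^{-1})M^{-1}(\Delta_{11})(\eta\Delta_{12}\otimes\Omega_0^{-1}).$$

This is (7). When $\beta_2$ is known, $Y-\beta_2X_2$ follows the same model with $p_2=0$. So $\operatorname{avar}\{\hat\beta_1(\beta_2)\}$ is (4) with $\Delta_{11}$ in place of $\Delta_{1|2}$. Substituting this in (8) and using $\Gamma_0^T\Gamma=0$ gives (7), which proves (8).

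Finally, consider (6). The estimator $\hat\beta_1(\Gamma)=PB$ accounts for the first term of (4). For $\hat\beta_1(\eta)=\tilde G\eta$, it suffices to show that

$$n^{1/2}Q\tilde G\eta=\Gamma_0A^*\eta+o_p(1).\tag{A8}$$

With $h=\eta$, both terms of (A4) are nonnegative and are $O_p(n^{-1})$ at $G=\Gamma$. Both are therefore $O_p(n^{-1})$ at the minimizer $\tilde G$. The second term gives $\tilde G^TB-\eta=O_p(n^{-1/2})$. The first term and Lemma 3(i) give $\tilde G=\bar G_{\tilde A}U$ with probability tending to one, where $\tilde A=O_p(1)$ and $U$ is a random orthogonal matrix.

Compare $\tilde G$ with $\check G=\bar G_{\hat A}U$, which spans $\hat{\mathcal E}$. By (A7), $\check G^TB=\tilde G^TB+O_p(n^{-1})$. For both matrices, $(G^TSG)^{-1/2}=U^T\Omega^{-1/2}U+o_p(1)$. Hence

$$W(\check G,\eta)=W(\tilde G,\eta)+o_p(n^{-1/2}),$$

and by (A5) the second terms of (A4) at $\check G$ and $\tilde G$ differ by $o_p(n^{-1})$. Since $\tilde G$ minimizes (A4), we get $f_n(\mathcal S_{\tilde A})\le\min f_n+o_p(n^{-1})$. Lemma 3(ii) now gives $\tilde A=A^*+o_p(1)$.

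Also $\eta=\tilde G^TB+o_p(1)=U^T\eta+o_p(1)$, so $U\eta=\eta+o_p(1)$. By (A7),

$$n^{1/2}Q\tilde G\eta=\Gamma_0\tilde AU\eta+o_p(1)=\Gamma_0A^*\eta+o_p(1),$$

which is (A8). □
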